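# Minimax gNodeB Sleep Control and the Worst-Case Value of Traffic Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sleep control of gNodeBs (gNBs) is usually optimized for a given traffic model. This paper removes the model. We consider $M$ heterogeneous gNBs that offload to $N$ macro stations, each able to host a limited number of sleeping cells. The cost is energy, current loads are observed, and future loads are arbitrary nonnegative numbers. We prove that the least regret per segment that a randomized policy can guarantee against the clairvoyant schedule equals, up to $O(\sqrt{MN})$, the value of $M$ single-cell games linked only by fixed prices. Up to the same error, this is also the most that perfect prediction can save over a controller that knows the traffic law. Whittle's decoupling is therefore asymptotically exact in the worst case when $N=o(M)$, with no indexability, mixing or attractor assumption.

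We solve the single-cell game in two regimes. If switching power is at most static power and half of the cells may sleep, the value is one eighth of the switching power per cell. If switching power is much larger, the value is an explicit function of the permitted sleeping fraction, constant from $7/8$ upward. For identical gNBs under one macro station, we also determine the optimal competitive ratios in the limit of large switching power: the deterministic ratio for every cluster size, and the randomized ratio for large clusters.

## I. Introduction

### A. Background

A sleeping gNB saves its static power. In exchange, its users move to a macro station (ng-eNB), where they cost more to serve, and waking the gNB takes energy. Shen, Shao, Cao and Lu [1] studied this tradeoff when at most $K$ of $M$ gNBs may sleep. They assumed independent cells with known mixed Poisson traffic and derived an index policy from Whittle's decoupling [2]. Their evidence for its near-optimality is numerical.

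Real traffic is correlated across time and cells, and its law is rarely known. This raises two questions. How well can a controller do without any traffic model? How much could perfect prediction save? The answer to the second bounds the gain of every forecasting method.

### B. Prior arts

For independent Markov arms with known laws, Whittle's index policy is asymptotically optimal under indexability and a global attractor condition [3], [4]. Other policies handle heterogeneous arms [5] or achieve faster rates [6]. These results compare with the best causal policy for a given model.

Without a model, a single cell is a two-state metrical task system, whose deterministic competitive ratio is 3 [7]. The randomized problem is solved even when the two states are charged at different "unfair" rates [8], [9]. The ratios 3 and 2 are also optimal for one-dimensional data center right-sizing [10], [11]. Closest to our single-cell model is the generator problem of Lu et al. [12], with deterministic ratio $\min\{3-2\delta,1/\delta\}$ for a price ratio $\delta$.

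Coupling many such systems leads to paging-type problems. The general guarantees there are logarithmic or polylogarithmic in the system size, as in multistage matroid maintenance [13] and elastic caching [14]. We know of no earlier determination of the minimax regret or the competitive ratio of the coupled problem in [1].

### C. Contributions

We take the cost to be energy, which is the case $f(x)=x$ of [1], and allow all nonnegative real loads.

1. **Decoupling (Theorem 4).** For heterogeneous gNBs and overlapping macro coverage, a single-cell formula gives the minimax regret up to $O(\sqrt{MN})$. The policy needs no traffic statistics. The converse holds even when the cells are independent and the controller knows the law.
2. **Closed forms (Theorem 8).** We evaluate the formula when switching power is at most static power and half of the cells may sleep. We also evaluate it for every sleeping fraction in the limit of large switching power.
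3. **Competitive ratios (Theorems 12 and 13).** For identical gNBs under one ng-eNB, we give explicit policies and lower bounds that match them as the switching power grows. The randomized bounds also require $M\to\infty$ with $K/M$ fixed.

Two single-cell tools are borrowed: the work-function score [7], [12] and the exponential profile of [8], [9]. The new part is the treatment of the coupling. A fixed price represents the constraint faced by the clairvoyant. A second price, cleared in every segment, enforces the constraint on the controller and costs nothing in the regret bound.

Section II gives the model and Section III states the decoupling theorem. Sections IV and V prove it. Sections VI and VII derive the closed forms and the ratios, Section VIII evaluates them, and Section IX concludes.

**Notations.** We write $z^+=\max\{z,0\}$ and $[z]_0^1=\min\{z^+,1\}$. Vectors indexed by cells are bold, and superscripts denote time.

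## II. System Model

### A. Problem formulation

There are $M$ gNBs and $N$ always-on ng-eNBs. The $j$-th ng-eNB can host $K_j\ge1$ sleeping cells, and gNB $m$ is covered by a nonempty set $\mathcal N_m$ of ng-eNBs.

**Definition 1 (Action).** A set of gNBs is *admissible* if its members can be assigned to covering ng-eNBs within the capacities. An action $\boldsymbol a\in\{0,1\}^M$, where 1 means ON, is *feasible* if its OFF set is admissible. Let $Q$ be the convex hull of the feasible actions, and let
$$\sigma(\boldsymbol\mu)=\min_{\boldsymbol\alpha\in Q}\boldsymbol\mu\cdot\boldsymbol\alpha .$$

The admissible sets form a transversal matroid without loops [15]. The set $Q$ is closed under increasing coordinates within $[0,1]^M$.

The *basic cluster* is the setting of [1]: identical gNBs, $N=1$ and $1\le K\le M$. For it we write $k=M-K$ and $\alpha=k/M$.

A gNB has static power $p>0$ and switching power $c>0$. A unit of load costs $P_d\ge0$ at the gNB and $P_e>P_d$ at an ng-eNB. All four parameters may depend on $m$. We measure a load of $n$ users by its offloading penalty $x=(P_e-P_d)n$.

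**Definition 2 (Cost).** For $y\in[0,1]^T$ with $y^0=1$, and a sequence $h$ of static powers, let
$$J_h(y;x)=\sum_{t=1}^T\Big[h^ty^t+x^t(1-y^t)+c\,(y^t-y^{t-1})^+\Big],\qquad W_h(x)=\min_{a\in\{0,1\}^T}J_h(a;x).$$
A feasible schedule has cost
$$C=\sum_{m,t}P_{d,m}n_m^t+\sum_mJ_{p_m}(a_m;x_m).\tag{1}$$

The first sum in (1) does not depend on the schedule. If $\delta=P_d/P_e$ is common to all cells, this sum equals $\kappa X$, where $\kappa=\delta/(1-\delta)$ and $X=\sum_{m,t}x_m^t$.

For any prices $\boldsymbol\mu^t\ge0$, every feasible schedule satisfies
$$\sum_mJ_{p_m}(a_m;x_m)\ \ge\ \sum_mW_{p_m-\mu_m}(x_m)+\sum_t\sigma(\boldsymbol\mu^t).\tag{2}$$

### B. Traffic and performance measures

A policy $\pi$ chooses a feasible $\boldsymbol a^t$ after seeing the loads up to segment $t$. It may randomize, and the loads do not depend on its random choices. In [1], the observed load is the anticipated number of users in the segment.

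**Definition 3 (Regret and competitive ratio).** Let $C_*$ be the least cost of a feasible schedule that knows all loads in advance. The minimax regret is
$$R^*=\inf_\pi\limsup_{T\to\infty}\frac1T\sup_{x\ge0}\big(\mathbb E\,C_\pi-C_*\big).$$
A policy is $\rho$-competitive if $\mathbb E\,C_\pi\le\rho\,C_*+O(1)$, uniformly in $T$ and the loads.

## III. The Decoupled Problem

### A. The single-cell game

We omit the index $m$ in this subsection. Given loads $x$ and static powers $h$, define the *score*
$$w^0=1,\qquad w^t=\big[w^{t-1}+(x^t-h^t)/c\big]_0^1.\tag{3}$$

**Lemma 1 (Work function; cf. [7], [12]).** For every real sequence $h$,
$$W_h(x)=\sum_t\big[\min\{h^t,x^t\}+c(w^t-w^{t-1})^+\big].$$

*Proof.* Let $F^t(a)$ be the least cost of serving $t$ segments and then moving to state $a$. Then $F^0(0)=F^0(1)=0$ and
$$F^t(a)=\min\{F^{t-1}(0)+x^t+ca,\ F^{t-1}(1)+h^t\}.$$
Induction gives $F^t(1)-F^t(0)=c(1-w^t)$. Hence
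$$F^t(0)-F^{t-1}(0)=\min\{x^t,\ h^t+c(1-w^{t-1})\},$$
which is the stated summand. Finally, $W_h(x)=F^T(0)$. ∎

A *rule* is a map $y(x)$ in which $y^t\in[0,1]$ depends only on $x^1,\dots,x^t$.

**Definition 4 (The decoupled problem).** For a price $\mu\ge0$ and a block of $L$ segments, let
$$V_L(\mu)=\inf_{\text{rules }y}\ \sup_{x\ge0}\big[J_p(y(x);x)-W_{p-\mu}(x)\big].$$

In this game the controller pays the true static power, while the clairvoyant receives a discount $\mu$.

**Lemma 2 (Value per segment).** The limit $r(\mu)=\lim_LV_L(\mu)/L$ exists, and $|V_L(\mu)-Lr(\mu)|\le c$. The function $r$ is convex and 1-Lipschitz, and $r(\mu)\ge\mu$.

Next, let $G=\{0,\varepsilon,2\varepsilon,\dots,\bar x\}$ with $\bar x\ge p+c$. Let $V_L^G$ be the value of the game with loads restricted to $G$.

**Lemma 3 (Continuous rules).** There is a rule that is continuous in $x$, has $y^t=1$ whenever $x^t\ge\bar x$, and satisfies
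$$J_p(y(x);x)-W_{p-\mu}(x)\le V_L^G(\mu)+\varepsilon L\qquad\text{for all }x\ge0 .$$
In particular, $V_L^G\le V_L\le V_L^G+\varepsilon L$.

Both lemmas are proved in Appendix A. By Lemma 1, $V_L^G$ is given by backward induction on the two scalars $(w,y)$. This determines $r$ to within $c/L+\varepsilon$, by a recursion that does not involve $M$.

### B. The decoupling theorem

For $\alpha\in[0,1]$, define
$$g(\alpha)=\inf_{\mu\ge0}\,[r(\mu)-\mu\alpha].$$
This function is nonnegative, concave and nonincreasing. Put
$$R_{\rm dec}=\max_{\boldsymbol\alpha\in Q}\sum_mg_m(\alpha_m)=\inf_{\boldsymbol\mu\ge0}\Big[\sum_mr_m(\mu_m)-\sigma(\boldsymbol\mu)\Big].\tag{4}$$

The second equality follows from Sion's theorem [16]. We use it in this form: supremum and infimum commute for a continuous concave–convex function on a product of convex sets, one of which is compact. For the basic cluster, concavity and monotonicity give $R_{\rm dec}=Mg(\alpha)$.

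With $p_{\max}=\max_mp_m$, define the error term
$$\Delta=\begin{cases}p_{\max}\min\{\sqrt M/4,\ \sqrt K/2\},&N=1,\\[2pt] p_{\max}\sqrt{MN\ln2/2},&N>1.\end{cases}$$

**Theorem 4 (Decoupling).** For every network of Section II and every $\gamma>0$, the following hold.

1. Some policy satisfies, uniformly over all load sequences,
$$\mathbb E\,C_\pi-C_*\le(R_{\rm dec}+\Delta+\gamma)T+O(1).$$
2. There is a stationary, finite-valued traffic law with independent cells under which every policy, including one designed for this law, satisfies
$$\liminf_{T\to\infty}\frac1T\,\mathbb E[C_\pi-C_*]\ge R_{\rm dec}-\Delta-\gamma .$$

Consequently, $|R^*-R_{\rm dec}|\le\Delta$.

## IV. The Price-Clearing Policy

### A. Repairing infeasible requests

Suppose the cells request states $\boldsymbol b^t\in\{0,1\}^M$, with OFF set $O^t$. Starting from $S^0=\emptyset$, put to sleep a maximal admissible set $S^t\subseteq O^t$ that contains $S^{t-1}\cap O^t$. Let $d^t=|O^t\setminus S^t|$.

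**Lemma 5 (Repair).** The repaired schedule costs at most $p_{\max}\sum_td^t$ more than the requests. If the entries of $\boldsymbol b^t$ are independent and $\mathbb E\boldsymbol b^t\in Q$, then $p_{\max}\mathbb E\,d^t\le\Delta$.

*Proof.* A gNB leaves the sleeping set only when its request changes from OFF to ON. Thus repair adds no wake-ups. Each refused request adds at most $p_{\max}$.

All maximal admissible subsets of $O^t$ have the same size. The deficiency form of Hall's theorem therefore gives
$$d^t=\max_{\mathcal J\subseteq\{1,\dots,N\}}\Big(\big|\{m\in O^t:\mathcal N_m\subseteq\mathcal J\}\big|-\sum_{j\in\mathcal J}K_j\Big).$$
Each term is nonpositive at feasible actions, so its mean is nonpositive. Hoeffding's lemma gives $\mathbb E\,d^t\le N\ln2/s+sM/8$ for every $s>0$. Optimizing $s$ proves the general bound.

If $N=1$, then $d^t\le(|O^t|-\mathbb E|O^t|)^+$. The mean of the right side is at most half the standard deviation of $|O^t|$, whose variance is at most $\min\{M/4,K\}$. ∎

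### B. Clearing prices

**Lemma 6 (Clearing).** Let $\varphi_m:[0,\bar x]\to[0,1]$ be continuous with $\varphi_m(\bar x)=1$. There is $\boldsymbol\lambda\in[0,\bar x]^M$ such that $\boldsymbol y=(\varphi_m(\lambda_m))_m$ satisfies
$$\boldsymbol y\in Q,\qquad\boldsymbol\lambda\cdot\boldsymbol y=\sigma(\boldsymbol\lambda).\tag{5}$$

*Proof.* On $[0,\bar x]^M\times Q$, consider the correspondence
$$(\boldsymbol\lambda,\boldsymbol\alpha)\mapsto\arg\max_{\boldsymbol\lambda'}\boldsymbol\lambda'\cdot\big(\boldsymbol\alpha-\boldsymbol y(\boldsymbol\lambda)\big)\ \times\ \arg\min_{\boldsymbol\alpha'\in Q}\boldsymbol\lambda\cdot\boldsymbol\alpha'.$$
It has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point.

At this point, $\alpha_m>y_m$ would force $\lambda_m=\bar x$ and hence $y_m=1$, which is impossible. So $\boldsymbol y\ge\boldsymbol\alpha$, and $\boldsymbol y\in Q$. Also, $\alpha_m<y_m$ forces $\lambda_m=0$. Hence $\boldsymbol\lambda\cdot\boldsymbol y=\boldsymbol\lambda\cdot\boldsymbol\alpha=\sigma(\boldsymbol\lambda)$. ∎

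The functions $\varphi_m$ need not be monotone, so no indexability is required. For $N=1$, a common price suffices. It is zero if $\sum_m\varphi_m(0)\ge M-K$, and otherwise is a root of $\sum_m\varphi_m(\lambda)=M-K$.

**Definition 5 (The price-clearing policy).** Fix $\boldsymbol\mu$, $L$ and a common grid $G$. Cell $m$ runs the rule of Lemma 3 for $\mu_m$, restarting every $L$ segments. It also draws one independent threshold $U_m$, uniform on $(0,1]$. In segment $t$:

1. Feed the shifted load $\tilde x_m^t=x_m^t+\lambda_m^t$ to the rule of cell $m$. Choose $\boldsymbol\lambda^t$ by Lemma 6, so that the outputs $\boldsymbol y^t$ satisfy (5).
2. Cell $m$ requests ON if and only if $y_m^t\ge U_m$.
3. Repair the requests.

*Proof of Theorem 4, part 1.* The prices and outputs do not depend on the thresholds. The requests in a segment are therefore independent, with mean $\boldsymbol y^t\in Q$. Cell $m$ requests a wake-up with probability $(y_m^t-y_m^{t-1})^+$, so its requests have expected cost $J_{p_m}(y_m;x_m)$.

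Let $\boldsymbol a_*$ be a clairvoyant optimum. Shifting the loads gives
$$J_p(y;\tilde x)=J_p(y;x)+\sum_t\lambda^t(1-y^t).$$
By (5), $\boldsymbol\lambda^t\cdot\boldsymbol y^t\le\boldsymbol\lambda^t\cdot\boldsymbol a_*^t$. Combining these facts with Lemma 5 and then (2),
$$\begin{aligned}\mathbb E\,C_\pi-C_*&\le\Delta T+\sum_m\big[J_{p_m}(y_m;\tilde x_m)-J_{p_m}(a_{*m};\tilde x_m)\big]\\&\le\Delta T-T\sigma(\boldsymbol\mu)+\sum_m\big[J_{p_m}(y_m;\tilde x_m)-W_{p_m-\mu_m}(\tilde x_m)\big].\end{aligned}\tag{6}$$

Suppose $L$ divides $T$. Each restart adds at most $c_m$ to $J$, and the values of $W$ on the blocks sum to at most its value on the whole sequence. By Lemmas 2 and 3, the last bracket in (6) is at most
$$T\big(r_m(\mu_m)+2c_m/L+\varepsilon\big).$$
Choose $\boldsymbol\mu$ nearly optimal in (4), $L$ large and $\varepsilon$ small.

For other $T$, append zero loads to complete the block. This does not lower $C_\pi$, and it raises $C_*$ by at most $L\sum_mp_m$. ∎

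## V. Lower Bound

The following lemma assembles single-cell traffic laws into a law for the network.

**Lemma 7 (Composition).** Let $\boldsymbol\alpha\in Q$. For each $m$, let $\nu_m$ be a finitely supported law of a block of $L$ loads, and put
$$\mathrm{on}_m=\min_{\text{rules }y}\mathbb E_{\nu_m}J_{p_m}(y(x);x),\qquad\mathrm{off}_m=\sup_{\mu\ge0}\big[\mathbb E_{\nu_m}W_{p_m-\mu}(x)+\mu\alpha_mL\big].$$
There is stationary traffic with independent cells and the same mean loads as the $\nu_m$, under which the long-run expected average of $\sum_mJ_{p_m}$ is

- at least $\sum_m\mathrm{on}_m/L$ for every policy, and
- at most $\sum_m(\mathrm{off}_m+c_m)/L+\Delta$ for the clairvoyant.

*Proof.* By linear programming duality, $\mathrm{off}_m$ is the least value of $\mathbb EJ_{p_m}(b;x)$ over randomized noncausal binary schedules $b$ with $\mathbb E\sum_tb^t\ge\alpha_mL$. Take an optimal joint law of $(x,b)$. Concatenate independent copies and shift the result by a uniform random phase. Do this independently for all cells.

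At every time, the entries $b_m^t$ are independent, with means at least $\alpha_m$. Joining blocks costs at most $c_m$ per block. Lemma 5 now gives the clairvoyant bound.

For a policy, fix a cell and one of its complete blocks. Condition on the phases, the earlier blocks, the other cells' traffic and the policy's randomness. The block still has law $\nu_m$, and the cell's actions in it form a rule. Starting the block ON can only reduce its cost. Its conditional expected cost is thus at least $\mathrm{on}_m$. ∎

*Proof of Theorem 4, part 2.* Let $\boldsymbol\alpha$ attain the maximum in (4). For a law $\nu$ on $G^L$, consider
$$\mathbb E_\nu\big[J_{p_m}(y(x);x)-W_{p_m-\mu}(x)\big]-\mu\alpha_mL .$$
This is linear in $\nu$. It is jointly convex in $(y,\mu)$, because $J$ is convex in $y$ and $W_{p_m-\mu}$ is concave in $\mu$. Sion's theorem gives a law $\nu_m$ with
$$\mathrm{on}_m-\mathrm{off}_m=\inf_{\mu\ge0}\big[V_L^G(\mu)-\mu\alpha_mL\big]\ge Lg_m(\alpha_m)-c_m-\varepsilon L .$$
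By Lemma 7, every policy loses at least
$$R_{\rm dec}-\Delta-\sum_m(2c_m/L+\varepsilon)$$
per segment. Take $L$ large and $\varepsilon$ small. ∎

## VI. Closed Forms for the Decoupled Problem

Define $\psi(0)=1/2$ and
$$\psi(\beta)=\frac{1-e^{-\beta}}{\beta+1-e^{-\beta}},\qquad\Psi(\alpha)=\sup_{\beta\ge0}\Big[\psi(\beta)+\frac{\alpha\beta}{1+\beta}\Big].\tag{7}$$
Appendix B shows that $\Psi(\alpha)\ge\alpha$, and that for $\alpha<1$ the supremum is attained and is below 1. It also shows that $\Psi(\alpha)=1/2$ exactly when $\alpha\le1/8$.

**Theorem 8 (Value of the single-cell game).** For all $p,c>0$ and $\alpha\in[0,1]$,
$$g(\alpha)\le\min\big\{c/8,\ \ c(1-\alpha),\ \ p(1-\Psi(\alpha))\big\}.$$

1. If $c\le p$, then $g(\alpha)\ge c\,\theta(1-\theta)/2$ with $\theta=\max\{\alpha,1/2\}$. In particular, $g(\alpha)=c/8$ for $\alpha\le1/2$.
2. If $c\ge p$, then $g(\alpha)\ge p\big(1-\Psi(\alpha)-3\sqrt{p/c}\big)$.

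The lower bounds use traffic on which no causal switching is profitable.

**Lemma 9 (Equalizing traffic).** Let $x^t$, $y^t\in[0,1]$ and $D^t\in[0,c]$ be adapted to a filtration $\mathcal F^t$. Suppose that
$$x^t-p=D^t-\mathbb E[D^{t+1}\mid\mathcal F^t].$$
Then $\mathbb EJ_p(y;x)\ge\mathbb E\sum_tx^t-c$. If $y$ increases only when $D^t=c$ and decreases only when $D^t=0$, then also $\mathbb EJ_p(y;x)\le\mathbb E\sum_tx^t+c$.

*Proof.* Summation by parts over $L$ segments gives
$$\mathbb EJ_p=\mathbb E\sum_tx^t+\mathbb E\sum_t\big[c(y^t-y^{t-1})^+-D^t(y^t-y^{t-1})\big]+\mathbb E[D^{L+1}y^L-D^1].$$
The middle summands are nonnegative, and they vanish under the additional condition. The last term lies in $[-c,c]$. ∎

We also need the profile $Z(w)=(1-\psi)\int_0^we^{-\beta v}\,dv$, where $\psi=\psi(\beta)$. It increases from $0$ to $\psi$ on $[0,1]$. This profile and the ratio $1/\psi$ come from the unfair two-state task system [8], [9].

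**Lemma 10 (Two-sided potential bound).** For $h^t\ge0$ and the scores (3), let
$$\ell^t=(1+\beta)h^tZ(w^t)+x^t\big(\psi-Z(w^t)\big)+c\big(Z(w^t)-Z(w^{t-1})\big)^+ .$$
Then
$$-c\ \le\ W_h(x)-\sum_t\ell^t\ \le\ \sum_t\Big[\min\{h^t,x^t\}+\frac{(1+\beta)(h^t)^2+(x^t)^2}{2c}\Big].$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 8.*

**The bound $c/8$.** Take $\mu=0$, $h=p$ and $y^t=w^t$. Write $w=w^{t-1}$, $w'=w^t$ and $s=w'-w$. By Lemma 1, segment $t$ contributes to $J_p-W_p$ the amount
$$(x^t-p)^+(1-w')+(p-x^t)^+w'=c(s^+-sw').$$
The equality also holds when the score is clipped, since the relevant factor $1-w'$ or $w'$ is then zero. The right side equals
$$\frac c2|s|(1-|s|)+\frac c2\big[w'(1-w')-w(1-w)\big].$$
Summing gives
$$J_p(w;x)-W_p(x)\le c(L+1)/8,\tag{8}$$
so $g\le r(0)\le c/8$.

**The bound $c(1-\alpha)$.** Sleep exactly when $x^t<p-c$, and charge each wake-up to the preceding segment. Each segment then costs at most $\min\{p-c,x^t\}+c$. Lemma 1 gives $r(c)\le c$.

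**The bound $p(1-\Psi)$.** Take $h=p/(1+\beta)$, $\mu=p-h$ and $y^t=1-\psi+Z(w^t)$. Then
$$J_p(y;x)=\sum_t\ell^t+p(1-\psi)L.\tag{9}$$
Lemma 10 gives $r(\mu)\le p(1-\psi)$. Subtract $\mu\alpha$ and optimize over $\beta$.

**Part 1.** Let $L$ be even, and let $\xi_1,\xi_2,\dots$ be independent Bernoulli($\theta$) bits. Bit $\xi_j$ is revealed in segment $2j-1$. Set
$$\begin{aligned}x^{2j-1}&=p+c(2\xi_j-1),&D^{2j-1}&=c\,\xi_j,\\ x^{2j}&=p+c(1-\xi_j-\theta),&D^{2j}&=c(1-\xi_j).\end{aligned}$$
The loads are nonnegative because $c\le p$. By Lemma 9, every rule has expected cost at least $\mathbb E\sum_tx^t-c$.

The noncausal schedule $b^{2j-1}=\xi_j$, $b^{2j}=\xi_{j+1}$ is ON with probability $\theta$. Compared with staying OFF, its expected saving per pair of segments is
$$c\theta+c\theta(1-2\theta)-c\theta(1-\theta)=c\theta(1-\theta).$$
Hence $r(\mu)\ge c\theta(1-\theta)/2+\mu\theta$. Since $\theta\ge\alpha$, the claim follows.

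**Part 2.** Put $\eta=\sqrt{p/c}\le1$. Use a stationary two-state chain with these states:

- *Idle*: $x=0$ and $D=0$, left with probability $\eta^2$.
- *Busy*: $x=p(1+1/\eta)$ and $D=c$, left with probability $\eta$.

The busy probability is $\eta/(1+\eta)$, and the mean load is $p$. Lemma 9 applies, so every rule has expected cost at least $pL-c$.

For $0\le\mu<p$, write $h=p-\mu=p/(1+\beta)$. The rule in (9) increases only in busy segments and decreases only in idle ones. Lemma 9 and (9) give $\mathbb E\sum_t\ell^t\le p\psi L+c$. Each error summand in Lemma 10 has mean at most
$$p\eta+p\eta^2/2+p(\eta^2+\eta)/2\le3p\eta .$$
Therefore
$$\mathbb EW_{p-\mu}+\mu\alpha L\le Lp\big(\Psi(\alpha)+3\eta\big)+c.\tag{10}$$
This also holds for $\mu\ge p$, because $W_{p-\mu}\le(p-\mu)L$ and $\Psi(\alpha)\ge\alpha$. Subtract (10) from $pL-c$, divide by $L$ and let $L\to\infty$. ∎

**Corollary 11 (One eighth of the switching power).** In any network, run the price-clearing policy without restarts, using the rule
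$$y_m^t=\big[y_m^{t-1}+(x_m^t+\lambda_m^t-p_m)/c_m\big]_0^1 .$$
Then $\mathbb E\,C_\pi-C_*\le(T+1)\sum_mc_m/8+\Delta T$. If $c_m\le p_m$ for all $m$ and $(\frac12,\dots,\frac12)\in Q$, then
$$\Big|R^*-\frac18\sum_mc_m\Big|\le\Delta .$$

*Proof.* The rule is continuous and equals 1 when the shifted load is at least $p_m+c_m$. The first claim thus follows from (6) with $\boldsymbol\mu=0$ and (8). The second follows from Theorems 4 and 8. ∎

## VII. Competitive Ratios

### A. Randomized policies

For the basic cluster, define
$$\rho=\frac1{\delta+(1-\delta)\Psi(\alpha)}=\frac{1+\kappa}{\kappa+\Psi(\alpha)}>1.\tag{11}$$

**Theorem 12 (Randomized ratio).** Consider the basic cluster.

1. For every $c>0$, some policy has competitive ratio $\rho+e^{-k(\rho-1-\ln\rho)}$. The second term is absent if $k=0$.
2. If $c\ge p$, no policy has a ratio below
$$\Big[\delta+(1-\delta)\Big(\Psi(\alpha)+3\sqrt{p/c}+\tfrac1{4\sqrt M}\Big)\Big]^{-1}.$$

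Thus the optimal ratio tends to $\rho$ as $c/p\to\infty$ and $M\to\infty$ with $\alpha$ and $\delta$ fixed.

*Proof.* Let $\beta$ attain the supremum in (7), and put $\zeta(w)=\alpha\beta/(1+\beta)+Z(w)$. Then $\zeta(1)=\Psi(\alpha)\ge\alpha$.

In segment $t$, update all scores by (3) with a common $h^t$. Choose $h^t$ as the largest value in $[0,p/(1+\beta)]$ for which
$$\sum_m\zeta(w_m^t)\ge k .$$
Such a value exists: the inequality holds initially, and $h^t=0$ lowers no score. Set $y_m^t=\rho\,\zeta(w_m^t)$, which is at most $\rho\Psi(\alpha)\le1$. Apply independent thresholds and repair, as in Definition 5.

Let $s=(1+\beta)h^t/p\in[0,1]$. If $s<1$, continuity gives $\sum_m\zeta(w_m^t)=k$. In either case,
$$p\sum_m\zeta(w_m^t)=sp\sum_m\zeta(w_m^t)+(1-s)pk=k(p-h^t)+(1+\beta)h^t\sum_mZ(w_m^t).$$
By (11), the load-dependent cost of a cell is
$$\kappa x+x(1-\rho\zeta)=\rho\big[\kappa x+x(\psi-Z)\big].$$
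The expected cost of the requests is therefore at most
$$\rho\Big[\kappa X+\sum_tk(p-h^t)+\sum_{m,t}\ell_m^t\Big]\le\rho\,(C_*+cM).$$
The last step uses Lemma 10 and (2) with the common price $p-h^t$.

The number $Y$ of ON requests in a segment is a sum of independent indicators with mean at least $\rho k$. Hence
$$\Pr(Y\le k)\le\mathbb E\rho^{\,k-Y}\le e^{-k(\rho-1-\ln\rho)}.$$
Repair costs nothing if $Y\ge k$, and at most $pk$ otherwise. Since $C_*\ge pkT$, part 1 follows.

For part 2, apply Lemma 7 with $\alpha_m=\alpha$ to the two-state traffic in the proof of Theorem 8. Every policy pays at least $M(\kappa p+p-c/L)$ per segment. By (10), the clairvoyant pays at most
$$M\big(\kappa p+p\Psi(\alpha)+3p\eta+2c/L\big)+p\sqrt M/4 .$$
Take the ratio and let $L\to\infty$. ∎

### B. The deterministic index policy

A deterministic policy avoids the rounding error $\Delta$. Its ratio bound below holds for all $M$ and $N$.

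**Definition 6 (The index policy).** Suppose all gNBs have the same $p$ and $\delta$. Give cell $m$ the index
$$I_m^t=p-x_m^t-c_mw_m^{t-1}+c_m(1-a_m^{t-1}).$$
Scan the cells with positive index in decreasing order. Put each to sleep if the sleeping set remains admissible, and keep all other cells ON. Then update the scores by (3) with $h_m^t=p-\lambda_m^t$.

For $N=1$, the price $\lambda_m^t$ is the positive part of the $(K+1)$-th largest index, or zero if $K=M$. Appendix C gives the price for general networks.

**Theorem 13 (Deterministic ratio).**

1. In every network with common $p$ and $\delta$, the index policy is $(3-2\delta)$-competitive.
2. In the basic cluster, some deterministic policy has ratio
$$\rho_{\rm det}=\min\Big\{\frac M{M-K},\ \frac1\delta,\ 3-2\delta\Big\},$$
where $1/0=\infty$. If $\eta=\sqrt{p/c}<1$, no deterministic policy has a ratio below $(1-\eta)/(\rho_{\rm det}^{-1}+\eta)$.

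*Proof.* See Appendix C. ∎

For $K=M$, the value $\rho_{\rm det}$ is the single-generator ratio of [12].

## VIII. Numerical Results

We evaluate the formulas for the parameter table of [1], where $p=85$ W, $c=40$ W and $\delta=0.2$. No simulation is involved.

For $K\ge M/2$, Corollary 11 places the minimax regret per cell within $21.25/\sqrt M$ W of 5 W. The upper bound holds for every $K$. In a large cluster, no predictor can therefore save much more than 5 W per cell over the rule of Corollary 11, on any traffic.

The table gives the optimal ratios in the limits of Theorems 12 and 13.

| $K/M$ | $\Psi(1-K/M)$ | Randomized | Deterministic |
|---|---|---|---|
| $\ge7/8$ | 0.500 | 1.67 | 2.60 |
| $3/4$ | 0.524 | 1.62 | 2.60 |
| $1/2$ | 0.642 | 1.40 | 2.00 |
| $1/4$ | 0.804 | 1.19 | 1.33 |

The limiting randomized ratio is unaffected by the capacity constraint until more than one eighth of the cells must stay ON.

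## IX. Conclusion

For energy cost and arbitrary loads, the minimax regret of a gNB network is given by single-cell games up to $O(\sqrt{MN})$. A policy without traffic statistics attains this value, and knowing the law does not improve the worst case beyond that error.

The results have three limits. The error term is informative only when there are many gNBs per ng-eNB. Outside the regimes solved in Theorem 8, $g$ is given by a dynamic program and by bounds, with no closed form. The converses use real-valued, temporally correlated loads, so prediction may be worth less under the Poisson model of [1].

## Appendix A: Proofs of Lemmas 2 and 3

**Lemma 2.** For consecutive load blocks $x$ and $x'$,
$$W(x)+W(x')\le W(xx')\le W(x)+W(x')+c .$$
Concatenating rules costs at most $c$, so $V_{L+L'}\le V_L+V_{L'}+c$.

Conversely, take any rule for $L+L'$ segments. Choose a nearly worst first block, and then a nearly worst second block for the continuation rule. The continuation costs at least what it would cost starting from ON. Hence $V_{L+L'}\ge V_L+V_{L'}-c$.

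Fekete's lemma, applied to $V_L+c$ and $V_L-c$, gives the limit and the error bound.

The always-ON rule shows that $V_L<\infty$. The load $x\equiv p$ shows that $V_L\ge\mu L$. Finally, $J_p-W_{p-\mu}$ is jointly convex in $(y,\mu)$ and $L$-Lipschitz in $\mu$. These properties give the remaining claims. ∎

**Lemma 3.** An optimal grid rule $\hat y$ exists by compactness. Raise $\hat y^t$ to 1 whenever $x^t=\bar x$. Raising it by $s$ changes the cost by at most $s(p+c-\bar x)\le0$, so the rule remains optimal.

Round each $\min\{x^t,\bar x\}$ independently and without bias to an adjacent grid point $\hat x^t$. Define $y(x)=\mathbb E\,\hat y(\hat x)$. This rule is causal and continuous, and equals 1 when $x^t\ge\bar x$. Convexity in $y$ gives
$$J_p(y(x);x)\le\mathbb EJ_p(\hat y(\hat x);\hat x)+\varepsilon L\le V_L^G(\mu)+\varepsilon L+\mathbb EW_{p-\mu}(\hat x).$$
The function $W$ is concave and nondecreasing in the loads. Hence $\mathbb EW_{p-\mu}(\hat x)\le W_{p-\mu}(x)$. ∎

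## Appendix B: Properties of $\Psi$ and Proof of Lemma 10

Put $A=1-e^{-\beta}$. For $\beta>0$, the bound $A<1$ gives $(1+\beta)\psi<1$. Also $(1+\beta)\psi\to1$ as $\beta\to\infty$.

The objective in (7) equals $\alpha+\psi-\alpha/(1+\beta)$, so it tends to $\alpha$. If $\alpha<1$, it exceeds $\alpha$ for large $\beta$ and is always below 1. Its supremum is then attained and is below 1.

The inequality $\psi+\beta/(8(1+\beta))\le1/2$ is equivalent to
$$A\le\frac{\beta(4+3\beta)}{4+5\beta}.$$
This follows from the standard bound $A\le2\beta/(2+\beta)$. Thus $\Psi(\alpha)=1/2$ for $\alpha\le1/8$. Since $\psi'(0)=-1/8$, we have $\Psi(\alpha)>1/2$ for $\alpha>1/8$.

**Lemma 10.** The profile satisfies $Z'=1-\psi-\beta Z\in(0,1]$. Define
$$\Phi(w)=c(1+\beta)\int_0^wZ(v)\,dv,$$
so that $0\le\Phi\le\Phi(1)\le c$.

Consider a step from $w$ to $w'$, and put $b=\min\{h,x\}$. The first two terms of $\ell$ sum to
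$$b\big(1-Z'(w')\big)+(1+\beta)(h-x)^+Z(w')+(x-h)^+\big(\psi-Z(w')\big).$$
Here $(h-x)^+$ can be replaced by $c(w-w')^+$, since clipping at 0 makes $Z(w')=0$. Likewise, $(x-h)^+$ can be replaced by $c(w'-w)^+$. The differential equation for $Z$ now gives
$$b+c(w'-w)^+=\ell+\Phi(w')-\Phi(w)+bZ'(w')+E,$$
where
$$E=\begin{cases}c\int_w^{w'}\big(Z(w')-Z(v)\big)\,dv,&w'\ge w,\\[3pt]c(1+\beta)\int_{w'}^{w}\big(Z(v)-Z(w')\big)\,dv,&w'<w.\end{cases}$$
In the first case $0\le E\le x^2/(2c)$, and in the second $0\le E\le(1+\beta)h^2/(2c)$. Sum over time, apply Lemma 1, and use $-c\le\Phi(w^T)-\Phi(1)\le0$. ∎

## Appendix C: Proof of Theorem 13

**Prices.** Fix a segment, and let $S$ be the chosen sleeping set. For $v>0$, let $E_v=\{m:I_m\ge v\}$. Let $F_v$ be the matroid span of the union of all circuits contained in $E_v$. Define
$$\lambda_m=\sup\{v>0:m\in F_v\},$$
with value zero if the set is empty. These prices have three properties.

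1. *They satisfy $0\le\lambda_m\le p$.* A cell with index above $p$ was OFF in the previous segment. For $v>p$, the set $E_v$ is thus admissible, so $F_v=\emptyset$.
2. *They satisfy $\boldsymbol\lambda\cdot\boldsymbol a=\sigma(\boldsymbol\lambda)$.* The greedy scan makes $S\cap E_v$ a basis of $E_v$. Deleting the elements that lie in no circuit of $E_v$ leaves a basis of $F_v$. So $S$ maximizes $\sum_{m\in S}\lambda_m=\int_0^\infty|S\cap F_v|\,dv$ among admissible sets.
3. *ON cells have $I_m\le\lambda_m$, and OFF cells have $I_m\ge\lambda_m$.* A rejected cell with positive index closes a circuit in $E_{I_m}$. A selected cell is not spanned by $E_v$ for any $v>I_m$.

**Part 1.** Fix a cell, and let $z=w^{t-1}+(x^t-h^t)/c$ be its score before clipping. Then
$$I^t-\lambda^t=c(1-a^{t-1}-z).$$
By property 3, an ON cell has $z\ge0$ and an OFF cell has $z\le1$. Its operating cost in $J_h$ therefore exceeds $\min\{h^t,x^t\}$ by at most $c|w^t-w^{t-1}|$.

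Moreover, the cell turns off only when $w^t=0$ and wakes only when $w^t=1$. Put $\Gamma_m=c_m\sum_t(w_m^t-w_m^{t-1})^+$. Its wake-ups cost at most $\Gamma_m$, and $c_m\sum_t|w_m^t-w_m^{t-1}|\le2\Gamma_m+c_m$. Lemma 1 gives
$$J_{h_m}(a_m;x_m)\le W_{h_m}(x_m)+2\Gamma_m+c_m .$$
Sum over the cells, and use property 2 and (2). With $\Gamma=\sum_m\Gamma_m$,
$$C_\pi\le C_*+2\Gamma+\sum_mc_m .$$

Since $h_m^t\ge0$, we have $\Gamma\le X$. Lemma 1 and (2) also give $\Gamma\le C_*-\kappa X$. Thus $\Gamma\le C_*/(1+\kappa)=(1-\delta)C_*$, which proves part 1.

**Part 2, upper bound.** We have $C_*\ge pkT+\kappa X$. Keeping every gNB ON therefore has ratio $M/k$. Keeping $k$ fixed gNBs ON and the others OFF has ratio $(1+\kappa)/\kappa=1/\delta$. Use the best of these two policies and the index policy.

**Part 2, lower bound.** Fix a deterministic policy. Give cell $m$ the load $u=\sqrt{pc}$ if $a_m^{t-1}=0$, and zero load otherwise. Let $n_w$ be the policy's number of wake-ups, and put
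$$P=pMT,\qquad B=P+(1+\kappa)X+cn_w .$$
There are $X/u$ loaded cell-segments, and $pX/u=\eta X$. Counting static, offloading and switching costs gives
$$C_\pi\ge\kappa X+(P-\eta X-pM)+(X-un_w)+cn_w\ge(1-\eta)B-pM .$$

Consider three schedules, each applied to all cells: always ON, always OFF, and ON exactly when loaded. Their total $J$-costs are $P$, $X$ and at most $\eta X+cn_w+cM$, respectively.

Keep a uniformly random set of $k$ cells always ON, and let the others follow the best of these schedules. This is feasible. With $b=\min\{P,X,cn_w\}$, averaging gives
$$C_*\le\kappa X+\alpha P+(1-\alpha)b+\eta X+cM .$$
Since $(3+\kappa)/(1+\kappa)=3-2\delta$,
$$B\ge(P-b)+(1+\kappa)(X-b)+(3+\kappa)b\ge\rho_{\rm det}\big[\alpha P+\kappa X+(1-\alpha)b\big].$$
Hence $C_*\le(\rho_{\rm det}^{-1}+\eta)B+cM$. As $B\to\infty$ with $T$, the lower bound follows. ∎

## References

[1] P. Shen, Y. Shao, Q. Cao and L. Lu, "Dynamic gNodeB sleep control for energy-conserving 5G radio access network," arXiv:2207.06309, 2022.

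[2] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[3] R. R. Weber and G. Weiss, "On an index policy for restless bandits," *J. Appl. Probab.*, vol. 27, 1990.

[4] N. Gast, B. Gaujal and C. Yan, "Exponential convergence rate for the asymptotic optimality of Whittle index policy," arXiv:2012.09064.

[5] X. Zhang, Y. Hong and W. Wang, "Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs," arXiv:2502.06072.

[6] Y. Hong, X. Zhang, Q. Xie, Y. Chen and W. Wang, "Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs," arXiv:2609.38132.

[7] A. Borodin, N. Linial and M. Saks, "An optimal on-line algorithm for metrical task system," *J. ACM*, vol. 39, 1992.

[8] A. Blum, H. Karloff, Y. Rabani and M. Saks, "A decomposition theorem for task systems and bounds for randomized server problems," *SIAM J. Comput.*, vol. 30, 2000.

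[9] S. Seiden, "Unfair problems and randomized algorithms for metrical task systems," *Inf. Comput.*, vol. 148, 1999.

[10] M. Lin, A. Wierman, L. L. H. Andrew and E. Thereska, "Dynamic right-sizing for power-proportional data centers," *IEEE/ACM Trans. Netw.*, vol. 21, 2013.

[11] S. Albers and J. Quedenfeld, "Optimal algorithms for right-sizing data centers," *ACM Trans. Parallel Comput.*, vol. 9, 2022.

[12] L. Lu, J. Tu, C.-K. Chau, M. Chen and X. Lin, "Online energy generation scheduling for microgrids with intermittent energy sources and co-generation," arXiv:1211.4473.

[13] A. Gupta, K. Talwar and U. Wieder, "Changing bases: Multistage optimization for matroids and matchings," in *Proc. ICALP*, 2014.

[14] A. Gupta, R. Krishnaswamy, A. Kumar and D. Panigrahi, "Elastic caching," in *Proc. SODA*, 2019.

[15] J. Oxley, *Matroid Theory*, 2nd ed. Oxford University Press, 2011.

[16] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.
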